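# Distribution-Free Repair of Constant Averaging in Symbolic Regression: An Algebraic Dichotomy for Analytic Expressions with Linear Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet-Sinkhorn Constant Averaging (DSCA) scores a symbolic expression at the mean of constants fitted on $K$ partitions. Without identifiability, this mean can be poor even when every local fit is perfect. We ask which expressions can be rewritten, with finitely many new constants, so that averaging is reliable for every covariate distribution.

For analytic expressions with a free offset and gain, the answer depends on the transcendence degree $\tau$ of the family of functions represented. If $\tau$ is finite, then near almost every point there is a rewriting, of size independent of $K$, whose averaged prediction always lies between the local predictions. For expressions that are rational in fixed features, the rewriting is global. If $\tau$ is infinite, as for $e^{\vartheta x}$, $\sin(\vartheta x)$ and $\ln(x+\vartheta)$, then even preserving unanimous predictions takes $\Theta(K)$ continuously encoded constants. In that case no fixed number of constants, however encoded, gives arbitrarily accurate and stable averaging uniformly in $K$ with a continuous decoder. Moreover, the threshold matrices of such an expression have no semialgebraic description of bounded complexity.

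## I. Introduction

Memetic symbolic regression (SR) compares candidate structures after fitting their constants. Billa, Guidetti and Mandreoli [1] turned this step into a source of selection pressure. Their method, DSCA, fits a candidate on $K$ partitions with different covariate distributions and evaluates it at the average of the fitted constants. They prove that a correctly specified and identifiable candidate suffers no excess population loss.

Identifiability often fails in SR, and the guarantee can fail with it. Suppose the truth is $x(1+x)$ and the candidate is $(\theta_1+\theta_2x)(\theta_3+\theta_4x)$. Both $(0,1,1,1)$ and $(1,1,0,1)$ are perfect fits, yet their average has excess squared loss $1/16$. Narrow covariate ranges cause a similar problem, since very different constants then fit almost equally well. The first direction left open in [1] is to make averaging more reliable by structurally repairing the candidates.

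In the example, expanding the product is a repair. In general a repair might add constants, enlarge the model, or define the prediction implicitly. We allow all of these and determine when a distribution-free repair exists.

### A. Our Contributions

The results concern analytic expressions with a free offset and gain. Write $\tau$ for the largest number of algebraically independent functions of $x$ that the expression represents.

- **A repair when $\tau$ is finite.** Near almost every point, a rewriting keeps the averaged prediction between the local predictions for all $K$. For rational expressions it is global. It gives an oracle inequality for DSCA that needs neither identifiability nor exact optimization.
- **An obstruction when $\tau$ is infinite.** With a continuous encoder, the distribution-free guarantee needs more than $K$ constants, which is the order needed to store all the local fits. Approximate repairs of bounded size that are stable uniformly in $K$ also fail, with no regularity assumed of the encoder.
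- **An obstruction to semialgebraic descriptions.** When $\tau$ is infinite, the relation $f(x,\theta)>t$ cannot be described on all finite sets by boundedly many polynomial tests of bounded degree and dimension, however $(x,t)$ and $\theta$ are encoded.

Section II discusses earlier work. Section III formalizes repair, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. Redundant Constants and Their Removal

Evolved expressions are frequently overparameterized, which makes their calibration ill-conditioned [3]. Equality saturation removes some exact redundancies [4], and Fisher-geometric pruning reduces overparameterized fitted expressions [5]. These methods seek fewer constants. Our question is whether any finite number of constants makes averaging reliable.

### B. Aggregation of Local Estimates

One-shot averaging is well understood when the risk is smooth and has a nondegenerate minimizer [6]. Liu and Ihler [7] remove the dependence on coordinates by averaging in Kullback-Leibler divergence, which is exact for full exponential families.

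Our dichotomy resembles the Pitman-Koopman-Darmois theorem [8], in which summaries of bounded dimension force a special functional form. We ask only that the summary preserve agreement among predictions. Wagstaff et al. [9] prove that continuous sum-encodings need dimension at least $K$ to represent all functions of $K$-element sets. Our bound concerns one much weaker task, which some models solve in bounded dimension. The matching upper bound is a standard multiset embedding, as in [10].

### C. Linear and Semialgebraic Representations

A rewriting that predicts between the local fits embeds the thresholded model into halfspaces. The dimension of such embeddings is the sign-rank [11]. The classical lower bound methods, including Forster's [12], give no growing bound in the presence of large monochromatic rectangles [13]. Recent advances include a topological framework [14] and a lower bound for intersections of two halfspaces in growing dimension [15].

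A sign-rank bound rules out a single polynomial test, whereas Theorem 3 rules out Boolean combinations of them. On compact domains our relations have bounded VC dimension and large monochromatic rectangles [16], just as semialgebraic relations do. Encodings of this kind are studied in model theory as trace definitions [17].

The proofs borrow three general ideas: changing basis before comparing vectors [12], gaining regularity in a functional equation by integration [18], and the sweeping argument of Holmgren's uniqueness theorem.

## III. Methodology

### A. Expressions and Rewritings

Let $X\subset\mathbb R^q$ and $T\subset\mathbb R^{p-2}$ be open boxes, and let $h$ be real analytic on $X\times T$. We study
$$f(x,\theta)=c+\lambda\,h(x,\vartheta),\qquad \theta=(c,\lambda,\vartheta)\in\mathbb R^2\times T. \tag{1}$$
The free offset $c$ and gain $\lambda$ are the usual linear scaling of SR [2]. A *window* is a product of nonempty open boxes $X_0\subset X$ and $\Theta_0\subset\mathbb R^2\times T$.

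A *rewriting with $r$ constants* on a window consists of an encoder $b:\Theta_0\to\mathbb R^r$ and a decoder $F:X_0\times\operatorname{conv}b(\Theta_0)\to\mathbb R$. It merges local fits $\theta^1,\dots,\theta^K$ into
$$\bar f(x)=F\Big(x,\frac1K\sum_{k=1}^K b(\theta^k)\Big).$$
Plain DSCA has $b(\theta)=\theta$ and $F=f$. We call the decoder *continuous* if each $F(x,\cdot)$ is continuous.

As in [1], the data have law $P$, and environment $k$ has law $P_k=K\pi_k(x)P$. The allocation probabilities $\pi_k(x)$ are positive, sum to one, and have mean $1/K$. We assume $\mathbb EY^2<\infty$. Let $\Lambda_k$ be the squared-error risk under $P_k$, and put
$$\mathcal E(u)=\mathbb E_P\big(u(x)-\mathbb E[Y\mid x]\big)^2.$$

### B. Three Notions of Reliable Averaging

**Consistency.** A rewriting is *$K$-consistent* if $\mathcal E(\bar f)=0$ for every law that is correctly specified within the window, every allocation, and every choice of minimizers $\theta^k$ of $\Lambda_k$. This is the conclusion of [1, Proposition 1] without identifiability. It is equivalent to
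$$f(x,\theta^1)=\dots=f(x,\theta^K)=t\quad\Longrightarrow\quad\bar f(x)=t. \tag{2}$$
Indeed, under correct specification all minimizers agree with the regression function almost surely, so (2) suffices. For necessity, concentrate the covariates at $x$ and give $Y$ mean $t$.

**Safety.** A rewriting is *safe* if, for all $K$, all local fits and all $x$,
$$\min_k f(x,\theta^k)\le\bar f(x)\le\max_k f(x,\theta^k).$$

**Stability.** A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. A rewriting with continuous decoder is *$(\omega,\varepsilon)$-stable* if, for all $K$, all local fits and all $x,t$,
$$|\bar f(x)-t|\le\omega\big(\max_k|f(x,\theta^k)-t|\big)+\varepsilon. \tag{3}$$
This allows the rewriting to represent $f$ only approximately.

Safety implies (2) for every $K$, and it implies (3) with $\omega(u)=u$ and $\varepsilon=0$. We construct safe rewritings and prove lower bounds against the weaker requirements.

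### C. The Transcendence Degree of an Expression

Let $\tau=\tau(h)$ be the transcendence degree over $\mathbb R$ of the field generated by the functions $h(\cdot,\vartheta)$, $\vartheta\in T$. Thus $\tau$ is finite exactly when all these functions are algebraic over finitely many fixed features of $x$.

## IV. Results

### A. Repair

**Theorem 1.**

(a) *If $\tau<\infty$, there is an $r$ such that almost every $(x,\theta)$ lies in a window that has a safe rewriting with $r$ constants. Its encoder and decoder are analytic.*

(b) *Suppose $f=A/B$, where all $A(\cdot,\theta)$ and $B(\cdot,\theta)$ lie in one $m$-dimensional function space. Then there is a safe rewriting with $m(m+1)$ constants on every product domain on which $B$ does not vanish.*

Part (b) is the classical mediant inequality. Safety gives the following guarantee.

**Proposition 1.** *Consider a safe rewriting, with covariates in its domain and $\pi_k\ge\pi_{\min}>0$. If each $\theta^k$ minimizes $\Lambda_k$ over $\Theta_0$ to within $\delta$, then*
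$$\mathcal E(\bar f)\le\frac1{\pi_{\min}}\Big(\inf_{\theta\in\Theta_0}\mathcal E(f(\cdot,\theta))+\delta\Big). \tag{4}$$

The tolerance $\delta$ accounts for both sampling error and optimization error. No curvature condition is involved.

### B. Obstruction

The main result is the converse.

**Theorem 2.** *Let $f$ be as in (1), with $\tau>r+1$. On every window, the following hold for rewritings with $r$ constants.*

(a) *None with a Borel encoder and a continuous decoder is $K$-consistent for all $K$.*

(b) *None with a continuous encoder is $K$-consistent for any $K\ge r$, whatever the decoder.*

(c) *For every modulus $\omega$ there is an $\varepsilon>0$ such that none is $(\omega,\varepsilon)$-stable, whatever the encoder.*

**Corollary 1.** *If $\tau=\infty$, then on every window the least number of constants in a $K$-consistent rewriting with continuous encoder lies between $K+1$ and $2Kp+1$.*

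Near almost every point, the size of such a repair is therefore either bounded or linear in $K$.

### C. Beyond Linear Tests

A *threshold matrix* of $f$ on a window has finitely many rows $(x,t)\in X_0\times\mathbb R$, finitely many columns $\theta\in\Theta_0$, and entries $\mathbf 1[f(x,\theta)>t]$. It has *semialgebraic complexity at most $d$* if its rows and columns can be mapped into $\mathbb R^d$ so that the entries are a Boolean function of $d$ polynomial inequalities of degree at most $d$ on $\mathbb R^d\times\mathbb R^d$. The maps, the polynomials and the Boolean function may all depend on the matrix.

**Theorem 3.** *If $f$ is as in (1) and $\tau=\infty$, its threshold matrices on every window have unbounded semialgebraic complexity.*

Conversely, when $\tau<\infty$, a single bilinear test suffices on the windows of Theorem 1(a).

### D. Consequences for the Standard Function Set

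The function set of [1] consists of arithmetic operations, squares, cubes, $\sin$, $\exp$ and $\ln$. All but the last three preserve finiteness of $\tau$. Those three preserve it only when the constants separate from the inputs.

**Proposition 2.** *Let $u(x,\vartheta)$ be analytic with $\tau(u)<\infty$. Each of $\tau(e^u)$ and $\tau(\sin u)$ is finite if and only if $u=u_1(x)+u_2(\vartheta)$. For $u>0$, $\tau(\ln u)$ is finite if and only if $u=u_1(x)u_2(\vartheta)$.*

*Worked examples.* Add linear scaling to each of the following. Theorem 1(b) repairs $\sin(x+\vartheta)$ and $e^x/(\vartheta+\ln x)$, and Theorem 1(a) repairs $\sqrt{x+\vartheta}$. Theorems 2 and 3 apply to $e^{\vartheta x}$, $x^\vartheta$, $\sin(\vartheta x)$ and $\ln(x+\vartheta)$.

Among the benchmarks of [1], with coefficients and shifts left free, $f_1$, $f_2$ and $f_5$ have global repairs away from poles. The benchmarks $f_3$ and $f_4$ have $\tau=\infty$.

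*Scope and limitations.* The obstructions concern guarantees that hold for all covariate laws. They do not exclude bounds that depend on a fixed law. Point masses are not essential, however. If (2) fails and $F$ is continuous in $x$, then uniform laws on small balls violate (4), because $\delta\to0$ while $\mathcal E(\bar f)$ stays bounded away from zero.

The value of $r$ in Theorem 1 can be large, and the proof of Theorem 2(c) gives no explicit $\varepsilon$. We report no experiments.

## V. Conclusions

For analytic expressions with linear scaling, constant averaging has a local, distribution-free repair of bounded size exactly when the transcendence degree is finite. Rational expressions can be repaired globally. One fitted rate, frequency or exponent can already make such a repair impossible.

Two questions remain. The first is how fast the number of constants in an $(\omega,\varepsilon)$-stable rewriting must grow as $\varepsilon\to0$. The second is which non-rational expressions of finite transcendence degree have a global safe rewriting.

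## Appendix A. Construction of Repairs

*Uniform degree.* Consider a finite tuple of analytic functions on $X$ that depends analytically on a parameter in a box. It satisfies a polynomial relation of degree at most $D$ exactly when the Gram determinant of its monomials of degree at most $D$, taken over a compact box in $X$, vanishes. This determinant is analytic in the parameter. By Baire's theorem, if the tuple is algebraically dependent for an open set of parameters, then one $D$ works for all parameters.

**Proof of Theorem 1.** (a) Choose a transcendence basis $a=(a_1,\dots,a_\tau)$ among the functions $h_\vartheta=h(\cdot,\vartheta)$. For some $D$, the monomials of degree at most $D$ in $(a,h_\vartheta)$ are linearly dependent for all $\vartheta$. Let $j$ be least such that this remains true for those of degree at most $j$ in $h_\vartheta$. Then $j\ge1$.

The Gram matrix of these monomials is analytic and singular. By Cramer's rule it has an analytic kernel vector that is not identically zero. This gives polynomials $\Psi_\vartheta(a,u)$ with $\Psi_\vartheta(a,h_\vartheta)=0$.

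For almost every $\vartheta$, we have $\Psi_\vartheta\ne0$, and the monomials of degree below $j$ in $h_\vartheta$ are independent. Hence the analytic function $\partial_u\Psi_\vartheta(a(x),h(x,\vartheta))$ is nonzero almost everywhere. Write
$$\lambda^j\,\Psi_\vartheta\big(a(x),(t-c)/\lambda\big)=\langle b(\theta),\psi(x,t)\rangle,$$
where $\psi$ lists the monomials of degree at most $D$ in $(a(x),t)$. This function vanishes at $t=f(x,\theta)$.

Around almost every point there are a window and an open interval $J$ such that $f$ takes values in $J$ and, after a change of sign, the $t$-derivative is positive on $J$. For any convex combination $\eta$ of the $b(\theta^k)$, the function $\langle\eta,\psi(x,\cdot)\rangle$ then has positive derivative on $J$. It is nonpositive at the smallest local prediction and nonnegative at the largest. Let $F(x,\eta)$ be its root. This rewriting is safe, and $F$ is analytic by the implicit function theorem.

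(b) Let $b(\theta)$ list the coefficients of $AB$ and $B^2$ in the pairwise products of a basis, and let $F$ be the corresponding quotient. Then
$$\bar f(x)=\frac{\sum_kB(x,\theta^k)^2f(x,\theta^k)}{\sum_kB(x,\theta^k)^2},$$
which is a convex combination of the local predictions. ∎

**Proof of Proposition 1.** Define $\mathcal E_k$ like $\mathcal E$, using $P_k$. Then $\mathcal E\le\mathcal E_k/(K\pi_{\min})$ and $\sum_k\mathcal E_k=K\mathcal E$. By safety, for every $\theta$,
$$\mathcal E(\bar f)\le\sum_k\mathcal E(f(\cdot,\theta^k))\le\frac{\sum_k\big(\mathcal E_k(f(\cdot,\theta))+\delta\big)}{K\pi_{\min}}=\frac{\mathcal E(f(\cdot,\theta))+\delta}{\pi_{\min}}.\qquad∎$$

**Proof of Proposition 2.** Sufficiency follows from the addition formulas. For necessity we use Ax's theorem [19]: if analytic germs $y_1,\dots,y_k$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

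Suppose $y(x,\vartheta)$ is not a function of $x$ plus a function of $\vartheta$. Then $\nabla_xy(x_0,\cdot)$ takes uncountably many values for some $x_0$. The family therefore contains such $k$-tuples for every $k$, so $y$ and $e^y$ cannot both have finite transcendence degree. Apply this to $y=u$, $y=\ln u$ and $y=iu$, noting that $e^{iu}$ is algebraic over $\mathbb C(\sin u)$. ∎

## Appendix B. Flat Level Sets Force Finite Transcendence Degree

From now on $\tau>0$, so $h$ depends on $x$. It suffices to prove the obstructions on a smaller window. We therefore assume that the window has compact closure in the domain and, after renumbering the inputs, that $|\partial_{x_1}h|$ is bounded below on it.

*Incidence.* Write $z=(x,t)$, $s=(\lambda,\vartheta)$ and $\phi(x,s)=\lambda h(x,\vartheta)$. Call $z$ and $\theta=(c,s)$ *incident* if $t=c+\phi(x,s)$.

- The level set $\Sigma_z\subset\Theta_0$ consists of the $\theta$ incident to $z$. It is parametrized by $s$.
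- The graph $\Gamma_\theta$ consists of the $z$ incident to $\theta$. It is parametrized by $x$.
- Open sets $Z\subset X_0\times\mathbb R$ and $U\subset\Theta_0$ are *linked* if they contain an incident pair.

For open $Z$ and $U$, both $\Sigma(Z)=\bigcup_{z\in Z}\Sigma_z$ and $\{z:\Sigma_z\cap U\ne\emptyset\}$ are open.

*Sheets.* A *sheet* $(U,e)$ consists of a nonempty open $U\subset\Theta_0$ and a continuous map $e:U^\flat\to\mathbb R^R\setminus\{0\}$ on a dense $G_\delta$ subset $U^\flat\subset U$. We require that the values of $e$ over every nonempty open subset have the same span $E$.

A Borel map has a continuous restriction to some dense $G_\delta$ set [20, Theorem 8.38]. By minimizing the dimension of the span, a nonvanishing Borel map therefore restricts to a sheet inside every nonempty open set.

*Typical level sets.* Call $z$ *typical* for a sheet if $\Sigma_z\cap U^\flat$ is dense in $\Sigma_z\cap U$. Typical points are residual in every vertical line $\{x\}\times\mathbb R$ and in every graph $\Gamma_\theta$.

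To see this, cover $U\setminus U^\flat$ by closed nowhere dense sets $N_j$. If $z$ is not typical, Baire's theorem gives a $j$ and a rational ball $S$ with $(t-\phi(x,s),s)\in N_j$ for all $s\in S$. For fixed $j$ and $S$, this is a closed condition on $z$. It cannot hold on a vertical interval, since $N_j$ has no interior.

If it held on an open part of $\Gamma_{(c_0,s_0)}$, then $N_j$ would contain the image of an open set under
$$(x,s)\mapsto\big(c_0+\phi(x,s_0)-\phi(x,s),\,s\big).$$
This map is somewhere a submersion, because $\partial_{x_1}\phi=\lambda\,\partial_{x_1}h$ varies with $\lambda$. So $N_j$ would again have interior. This proves the claim.

By continuity, if $e(\Sigma_z\cap U^\flat)$ spans $E$, the same holds at all nearby typical points.

**Lemma 1.** *Let $(U,e)$ be a sheet with span $E$, and let $Z$ be linked to $U$. If $e(\Sigma_z\cap U^\flat)$ spans a proper subspace of $E$ for every $z\in Z$, then $\tau\le\dim E$.*

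**Proof.** A *frame* consists of a linked pair $(Z',U')$ with $U'\subset U$, and continuous fields of subspaces $W_z\subsetneq E$ on $Z'$ and $V_\theta\subset E$ on $U'$, of constant dimensions. We require that $e(\theta)\in V_\theta$ wherever $e$ is defined, and that $V_\theta\subset W_z$ for incident pairs.

*Step 1: a frame exists.* We use the following observation three times. Suppose every vector in a fibre of a subspace field is approximated by vectors in all nearby fibres. Then the set where the dimension is maximal is relatively open, and the field is continuous there.

Shrink $Z$ so that all its level sets meet $U$. For typical $z\in Z$, let $W^0_z$ be the span of $e(\Sigma_z\cap U^\flat)$. After shrinking $Z$ again, $W^0$ has constant dimension and is continuous on the typical points.

For $\theta\in U\cap\Sigma(Z)$, let $V_\theta$ be the intersection of the $W_z^0$ over typical $z\in\Gamma_\theta\cap Z$. It contains $e(\theta)$. Typical points are dense in every graph, so the observation applies to $V_\theta^\perp$. Thus $V$ is continuous on a nonempty open set $U'$.

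Finally, let $W_z$ be the sum of the $V_\theta$ over $\theta\in\Sigma_z\cap U'$. It is continuous and nonzero on the open subset of $Z$ where its dimension is maximal. It is proper, because it lies in $W^0_z$ at typical points.

*Step 2: smoothness.* Choose a frame with $\dim W$ minimal and, subject to that, $\dim V$ maximal. Its restrictions to linked open subpairs, which we call subframes, are also extremal. Let $\Pi_V$ and $\Pi_W$ be the orthogonal projectors in $E$.

Consider the mutually adjoint operators
$$\mathcal Ru(x,t)=\int u(t-\phi(x,s),s)\,ds,\qquad \mathcal R^*w(c,s)=\int w(x,c+\phi(x,s))\,dx,$$
where $x$ and $s$ range over the window and $c,t\in\mathbb R$. Let $\mathcal H^\sigma$ be the space of $L^2$ functions with $\sigma$ Sobolev derivatives in $c$, respectively $t$.

At frequency $\xi$ in that variable, $\mathcal R$ has kernel $e^{-i\xi\lambda h(x,\vartheta)}$. Substitute $\xi h$ for $x_1$, apply Plancherel's theorem in $\lambda$, and apply Cauchy-Schwarz in $\vartheta$. The $L^2$ operator norm is then at most $C(1+|\xi|)^{-1/2}$. Hence both operators map $\mathcal H^\sigma$ into $\mathcal H^{\sigma+1/2}$.

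In any subframe, take a smooth compactly supported cutoff $\chi(\theta)\ge0$ that is positive at some incident pair, and put $M=\mathcal R(\chi\Pi_V)$. This matrix is continuous and positive semidefinite. Its range is the sum of the incident $V_\theta$ with $\chi(\theta)>0$.

On the open subset of $Z'$ where the rank of $M$ is maximal, its range forms a frame with $V$ restricted to $\{\chi>0\}$. By minimality the range equals $W$. Locally, therefore, $\Pi_W=\Phi(M)$, where $\Phi$ is a smooth extension of a spectral projector with $\Phi(0)=0$.

Dually, take such a cutoff $\chi'(z)$ and put $M^*=\mathcal R^*(\chi'(I-\Pi_W))$. Where its rank is maximal in $U'$, its kernel contains $V$ and forms a frame with $W$ restricted to $\{\chi'>0\}$. So the kernel equals $V$, and locally $I-\Pi_V$ is a smooth function of $M^*$.

For $\sigma\ge0$ and smooth $\Phi$ with $\Phi(0)=0$, one has $\|\Phi(u)\|_{H^\sigma(\mathbb R)}\le C(\|u\|_\infty)\|u\|_{H^\sigma(\mathbb R)}$ [21, Lemma A.9]. Each of the two operations thus gains half a derivative on a smaller subframe. Starting from $\sigma=0$, we reach $\Pi_V\in\mathcal H_{\rm loc}^{k+1}$ for any given $k$. Then
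$$M(x,t)=\frac1{2\pi}\iint e^{i\xi(t-\phi(x,s))}\,\widehat{\chi\Pi_V}(\xi,s)\,d\xi\,ds$$
can be differentiated $k$ times in $(x,t)$. So every subframe contains one on which $\Pi_W$ is $C^k$.

*Step 3: nondegeneracy.* Work in a subframe where $\Pi_W$ is $C^1$, and suppose $(\partial_t\Pi_W)\Pi_V=0$ on all incident pairs. By Step 2 there is an open set on which $W_z$ is the sum of incident spaces $V_\theta$. There $(\partial_t\Pi_W)\Pi_W=0$, and adding the transpose gives $\partial_t\Pi_W=0$.

For a suitable $x$, one proper subspace then contains $e(\theta)$ whenever $f(x,\theta)$ lies in some interval. These $\theta$ form a nonempty open set, contrary to the definition of a sheet.

We can thus pass to a subframe on which $(\partial_t\Pi_W)\Pi_V$ never vanishes. Inside it, use Step 2 to choose nested subframes for $k=1,2,\dots$, each with compact closure in the preceding one. They share an incident pair $(z_0,\theta_0)$, where $z_0=(x_0,t_0)$. For every $k$, $\Pi_W$ is $C^k$ near $z_0$, so it has a formal Taylor series there.

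*Step 4: an algebraic equation.* Fix $y\in E$ with $y^\top(\partial_t\Pi_W(z_0))\Pi_V(\theta_0)\ne0$. Let $\mathcal A$ be the space of Taylor series, in $x-x_0$ and $u=t-t_0$, of the functions
$$y^\top(I-\Pi_W(z))v,\qquad v\in E.$$
Then $\dim\mathcal A\le\dim E$. Choose a basis of the form
$$a_i=\alpha_i(x)u^{d_i}+O(u^{d_i+1}),$$
whose leading terms $\alpha_iu^{d_i}$ are linearly independent.

Put $G_\vartheta(x)=h(x,\vartheta)-h(x_0,\vartheta)$. For $\theta\in\Sigma_{z_0}$ near $\theta_0$, the graph $\Gamma_\theta$ is $u=\lambda G_\vartheta(x)$. Some $v\in V_\theta$ gives an element of $\mathcal A$ with nonzero $u$-derivative, and this element vanishes on that graph. Hence the series
$$\lambda^{-d_i}a_i(x,\lambda G_\vartheta(x))$$
are linearly dependent for $(\lambda,\vartheta)$ in a nonempty open box.

Since $G_\vartheta(x_0)=0$, their coefficients are polynomials in $\lambda$. All maximal minors of the coefficient matrix therefore vanish at $\lambda=0$ as well. This gives
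$$\sum_i\gamma_i\,\alpha_i\,G_\vartheta^{d_i}=0\qquad\text{for some }\gamma\ne0.$$
The polynomial $\sum_i\gamma_i\alpha_iu^{d_i}$ is nonzero. So $h_\vartheta$ is algebraic over the field generated by the formal series $\alpha_i$, which does not depend on $\vartheta$.

Any $\dim E+1$ of the functions $h_\vartheta$, with $\vartheta$ in an open set, are thus algebraically dependent. The uniform degree argument of Appendix A extends this to all of $T$. ∎

## Appendix C. Limits of Arbitrary Encoders

A sequence of encoders may use many widely separated scales, so a naive limit can lose most of its information. This appendix finds coordinates in which all dimensions survive along one level set.

A *net* of an open set $U$ is a sequence of finite sets $D_n\subset U$ such that every nonempty open subset of $U$ meets $D_n$ for all large $n$.

Fix a linked pair $(Z,U)$, a net $D_n$ of $U$, and nonvanishing maps $\beta_n:D_n\to\mathbb R^R$. A *normalization* consists of a subsequence and invertible matrices $G_n$. Its *normalized vectors* are $G_n\beta_n(\theta)/|G_n\beta_n(\theta)|$. A *limit sheet* is a sheet inside $U$ such that each pair $(\theta,e(\theta))$ is the limit, along the subsequence, of points of $D_n$ paired with their normalized vectors.

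Limit sheets exist inside every open subset of $U$. Indeed, along a further subsequence, the graphs of the normalized maps converge in the Hausdorff metric to a compact *limit graph* with nonempty fibres. The lexicographically least point of each fibre gives a Borel selection. The same construction applies to a subnet, and to any compact part of the limit graph whose projection has interior.

Finitely many open sets are *aligned* by $Z$ if one $\Sigma_z$ with $z\in Z$ meets them all. We use the following fact.

(†) *Aligned sets remain aligned when each is replaced by a dense open subset.*

This holds because, among the $z$ whose level sets meet an open set, those meeting a given dense open subset of it form a dense open set.

**Lemma 2.** *Suppose any $R$ values of each $\beta_n$ are linearly independent. Then some normalization has limit sheets that are aligned by $Z$ and whose spans sum to $\mathbb R^R$.*

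**Proof.** Let $j\ge1$ be the largest dimension of such a sum, over all normalizations, and suppose $j<R$. Take sheets $(U_i,e_i)$, $i\le m$, that attain it. After a rotation, their spans $E_i$ sum to $\mathbb R^j\times0$.

Choose an open ball $Z_1\subset Z$ whose level sets all meet every $U_i$. Replace $U_i$ by $U_i\cap\Sigma(Z_1)$, and let $\mathcal U$ be the disjoint union of the $U_i$. Alignment below is by $Z_1$.

In each $U_i$, keep only those points of $D_n$ that, paired with their normalized vectors, lie within $\epsilon_n$ of the graph of $e_i$. If $\epsilon_n\to0$ slowly enough, the kept points form a net. Along every sequence of kept points tending to $\theta\in U_i^\flat$, the normalized vectors tend to $e_i(\theta)$.

Write these vectors as $(w,v)\in\mathbb R^j\times\mathbb R^{R-j}$. For a matrix $L$, put $\rho_L=|v-Lw|$.

Enumerate the rational balls with closure in $\mathcal U$ as $Q_1,Q_2,\dots$. Enumerate the unions of $m$ aligned such balls, one in each $U_i$, as $\mathcal Q_1,\mathcal Q_2,\dots$. With extrema over kept points, define
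$$\ell_{n,k}=\inf_L\,\max_{l\le k}\,\min_{Q_l}\rho_L,\qquad \mu_{n,k}=\inf_L\,\max_{\mathcal Q_k}\rho_L.$$
For fixed $k$ and large $n$, both are finite, and $\mu_{n,k}>0$ by the independence assumption. Pass to a subsequence along which every ratio $\ell_{n,k}/\mu_{n,k'}$ converges in $[0,\infty]$. In both cases below we renormalize by a map
$$(w,v)\mapsto(w,v'),\qquad v'=(v-L_nw)/\mu_n,$$
and take the limit graph of the kept points.

*Case 1: all the limits are zero.* Choose $k_n\to\infty$ so slowly that $\ell_{n,k_n}=o(\mu_n)$, where $\mu_n=\min_{k\le k_n}\mu_{n,k}$. Choose $L_n$ with
$$\max_{l\le k_n}\min_{Q_l}\rho_{L_n}=o(\mu_n).$$
There is then a net of kept points on which $v'\to0$ uniformly. So the old sheets remain limit sheets.

On the other hand, each $\mathcal Q_k$ eventually contains a kept point with $|v'|\ge1$, while $|w|\le1$. Consider the closed set of points over which the limit graph contains a vector whose second component has norm at least $1/2$. It meets the closure of every $\mathcal Q_k$, so by (†) it has interior in $\mathcal U$.

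This interior carries a limit sheet with values outside $\mathbb R^j\times0$. Since $\mathcal U\subset\Sigma(Z_1)$, the new sheet is aligned with the old ones. This contradicts the choice of $j$.

*Case 2: $\ell_{n,k}\ge\kappa\mu_{n,k'}$ for some $k,k'$, some $\kappa>0$ and all large $n$.* Put $\mu_n=\mu_{n,k'}$, and choose $L_n$ so that $|v'|\le2$ on $\mathcal Q_{k'}$. Let $e'$ be a Borel selection of the limit graph, restricted to a dense $G_\delta$ subset of the $U_i^\flat$ on which it is continuous. Sheets of $e'$ cover a dense open subset of $\mathcal U$.

Wherever the first component of $e'(\theta)$ is nonzero, it is a positive multiple of $e_i(\theta)$. A sheet in $U_i$ with nonvanishing first component therefore has a span that projects onto $E_i$.

By (†), there are aligned sheets of $e'$, one in each ball of $\mathcal Q_{k'}$. Their total span projects onto $\mathbb R^j$ and has dimension at most $j$. It thus equals $H=\{(w,Lw):w\in\mathbb R^j\}$ for some $L$.

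Let $O\subset\mathcal U$ be the largest open set on which $e'$ takes values in $H$, and put
$$\mathcal B=\{z\in Z_1:\Sigma_z\text{ meets }O\cap U_i\text{ for every }i\}.$$
This set is open and nonempty. By (†), any sheet of $e'$ in $\mathcal U\cap\Sigma(\mathcal B)$ is aligned with sheets in the sets $O\cap U_i$. The latter sheets span $H$, so by maximality of $j$ the former has its values in $H$. By continuity,
$$\mathcal U\cap\Sigma(\mathcal B)\subset O. \tag{5}$$

We claim that $\mathcal B=Z_1$. Otherwise some open ball $B'\subset\mathcal B$ has a boundary point $z\in Z_1\setminus\mathcal B$. For each $i$, the graphs $\Gamma_\theta$ with $\theta\in\Sigma_z\cap U_i$ pass through $z$. Their normals $(\lambda\nabla_xh,-1)$ vary with $\lambda$, so one of them is not tangent to $\partial B'$ and enters $B'$. By (5), the corresponding $\theta$ lies in $O$. Hence $z\in\mathcal B$, a contradiction. This proves the claim, and (5) gives $O=\mathcal U$.

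Now apply the definition of $\ell_{n,k}$ to the matrix $L_n+\mu_nL$. For infinitely many $n$, one fixed ball $Q_l$ has $|v'-Lw|\ge\kappa$ at all its kept points. At these points,
$$\frac{|v'-Lw|}{|(w,v')|}\ge\frac{\kappa}{1+\|L\|+\kappa}.$$
So $e'$ avoids $H$ on $Q_l$, which contradicts $O=\mathcal U$. ∎

Together, the two lemmas give a combinatorial statement.

**Lemma 3.** *Let $\tau>R$, let $(Z,U)$ be linked, let $D_n$ be a net of $U$, and let $\beta_n:D_n\to\mathbb R^R$ be arbitrary. Along a subsequence, there are open sets $U^1,\dots,U^R\subset U$ aligned by $Z$, and nets $D_n^i\subset D_n$ of the $U^i$, with the following property. Every linear functional that vanishes nowhere on $\beta_n(D_n)$ has constant sign on some $\beta_n(D_n^i)$.*

**Proof.** Such functionals produce finitely many sign patterns on $D_n$, and each pattern survives small perturbations of $\beta_n$. We may therefore assume the hypothesis of Lemma 2 and take its sheets $(U_i,e_i)$. Shrink $Z$ so that all its level sets meet every $U_i$.

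By Lemma 1, the values of $e_1$ on some $\Sigma_z$ with $z\in Z$ span $E_1$. The same holds at all nearby typical points. Shrink $Z$ accordingly, repeat for the other sheets, and choose $z$ typical for all of them. We obtain points $\theta^1,\dots,\theta^R\in\Sigma_z$ whose sheet values $e^1,\dots,e^R$ form a basis.

Choose $\kappa>0$ such that $\max_i|\langle a,e^i\rangle|\ge\kappa$ for every unit vector $a$. Let $U^i$ be a neighborhood of $\theta^i$ on which its sheet stays within $\kappa/2$ of $e^i$. Let $D_n^i$ consist of the points of $D_n\cap U^i$ whose normalized vectors are at distance less than $\kappa$ from $e^i$. These sets form a net of $U^i$.

In the normalized coordinates, a nonzero functional is a positive multiple of $\langle a,\cdot\rangle$ for a unit vector $a$. It has constant sign on $D_n^i$ for any $i$ with $|\langle a,e^i\rangle|\ge\kappa$. ∎

## Appendix D. Proofs of the Obstructions

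**Proof of Theorem 2.** (a) Suppose such a rewriting exists. Restrict $(1,b)$ to a sheet $(U,e)$ with span $E$. By shrinking, take $U=I\times S$ with $I$ an interval and $S$ a box, and choose a nonempty open $Z$ such that $t-\phi(x,s)\in I$ for all $(x,t)\in Z$ and $s\in S$.

Since $\tau>r+1\ge\dim E$, Lemma 1 gives $(x,t_0)\in Z$ whose level set spans $E$. The same holds for every nearby typical $(x,t)$, hence for uncountably many $t$. For each such $t$, the set $b(\Sigma_{(x,t)}\cap U^\flat)$ has affine hull
$$\mathbb A=\{\eta:(1,\eta)\in E\}.$$
Its convex hull thus has nonempty interior in $\mathbb A$. By (2), $F(x,\cdot)=t$ at rational convex combinations, and by continuity on the whole hull. We get uncountably many disjoint nonempty open subsets of $\mathbb A$, which is impossible.

(b) Argue in the same way, with $U^\flat=U$. Now $b(\Sigma_{(x,t)}\cap U)$ is a continuous image of $S$, so it contains a compact connected set with affine hull $\mathbb A$.

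By [22], if a compact connected set has affine hull $\mathbb R^d$, then the sum of $d$ copies of it has nonempty interior. Since $K\ge r\ge\dim\mathbb A$, the $K$-fold averages contain a nonempty open subset of $\mathbb A$. On this subset $F(x,\cdot)=t$ by (2), and the same contradiction follows.

(c) Suppose $(b_n,F_n)$ is $(\omega,1/n)$-stable for every $n$. Apply Lemma 3 to $\beta_n=(1,b_n)$ on a net $D_n$ of $\Theta_0$. Let $\Sigma_{(x,t)}$ meet all the sets $U^i$, and choose $t'\ne t$ so close to $t$ that $\Sigma_{(x,t')}$ does too. Fix $\delta>0$ with $\omega(\delta)<|t-t'|/3$, and put
$$C_n=\{\theta\in D_n:|f(x,\theta)-t|<\delta\},\qquad C'_n=\{\theta\in D_n:|f(x,\theta)-t'|<\delta\}.$$
By (3) and continuity, $F_n(x,\cdot)$ is within $\omega(\delta)+1/n$ of $t$ on $\operatorname{conv}b_n(C_n)$. It is equally close to $t'$ on $\operatorname{conv}b_n(C_n')$.

For large $n$ these polytopes are therefore disjoint. Some affine function separates them strictly and vanishes nowhere on $b_n(D_n)$. But every $D_n^i$ eventually meets both $C_n$ and $C_n'$. This contradicts Lemma 3. ∎

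**Proof of Corollary 1.** The lower bound is Theorem 2(b).

For the upper bound, the averages of all monomials in $\theta$ of degree at most $K$ determine the multiset $\{\theta^1,\dots,\theta^K\}$, by Newton's identities applied to its linear projections. The nonzero differences of two such average vectors form a semialgebraic set of dimension at most $2Kp$. A generic linear map into $\mathbb R^{2Kp+1}$ annihilates none of them.

Let $b$ be the monomial map followed by this linear map. The decoder recovers the multiset and returns the mean of its predictions, so (2) holds. ∎

**Proof of Theorem 3.** Suppose the complexity is always at most $d$. Take a bounded open $Z$ linked to $\Theta_0$, and consider the threshold matrices on nets $Z_n$ of $Z$ and $D_n$ of $\Theta_0$.

By negating tests, we may assume that all $d$ inequalities are strict. Expand each in monomials of the column variables and subtract a small constant. On the finite matrix it then takes the form $\langle a_n(z),\beta_n(\theta)\rangle>0$, where no inner product is zero and the dimension $R$ depends only on $d$.

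Apply Lemma 3 to the first test. Shrink $Z$ so that all its level sets meet every $U^i$. Color each row $z\in Z_n\cap Z$ by an index $i$ and a sign such that $a_n(z)$ has that sign throughout $\beta_n(D_n^i)$.

Along a subsequence, each color class is empty or converges in the Hausdorff metric. The finitely many limits are closed and cover $Z$, so one of them contains a nonempty open set $Z'\subset Z$. The rows of that color in $Z'$ form a net of $Z'$. We have thus found a linked pair $(Z',U^i)$, with subnets on whose product the first test is constant.

Repeat this for the remaining tests. The result is a linked pair, with nets on whose product the threshold matrix is constant for each $n$. However, $f(x,\theta)-t$ takes both signs near any incident pair, so for large $n$ this submatrix contains both values. This is a contradiction. ∎
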